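\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}

\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\gf}{\mathsf{GradFilter}}
\newcommand{\chk}{\mathsf{Check}}
\DeclareMathOperator{\tr}{tr}

\title{Polynomial-Time Approximate Byzantine Fault-Tolerance\\
for Smooth Strongly Convex Costs,\\
with an $n^{2/7+\delta}$-Approximation for Sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
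This paper studies distributed optimization with $n$ agents, up to $f$ of them Byzantine, when the server must run in polynomial time. Liu, Gupta and Vaidya showed that if deleting $f$ non-faulty agents moves the minimum point by at most $\epsilon$, then exhaustive search attains error $2\epsilon$. The error bound of their efficient algorithm is proportional to $f\epsilon$. We ask how much additional redundancy removes this loss, and how small the loss can be without any.

Our algorithm applies when the non-faulty costs are smooth, their aggregates are strongly convex with condition number $\kappa$, and $\alpha=1-(f/n)(1+2\kappa)>0$. If the minimum point withstands the deletion of $\lceil f^{4/3}\rceil$ agents, then gradient descent with a deterministic polynomial-time gradient-filter converges linearly to error $O(\kappa\epsilon/\alpha)$. Under the planted clique conjecture the exponent $4/3$ is optimal, even for mean estimation with $n=f^3$ agents. With no additional redundancy, the error is $O(\kappa\epsilon/\alpha)\cdot\min\{f^{1/4},n^{1/7+\delta}\}$ for every fixed $\delta>0$, while the conjecture excludes a factor $n^{1/8-\delta}$.

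The argument behind the exponent $1/7$ also gives a deterministic polynomial-time $O(n^{2/7+\delta})$-approximation for sparse principal component analysis on arbitrary $n\times n$ positive semidefinite matrices. This improves the ratio $n^{1/3}$ of Chan, Papailiopoulos and Rubinstein.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

In multi-agent optimization, agent $i\in\{1,\ldots,n\}$ holds a cost function $Q_i:\R^d\to\R$, and the system seeks a minimum point of the sum of the costs. Suppose that up to $f\ge1$ agents are Byzantine, so that nothing they report can be trusted. The natural target is then
\begin{equation}
 x_{\cH}\in\arg\min_{x\in\R^d}\sum_{i\in\cH}Q_i(x),
\end{equation}
where $\cH$ is a set of $n-f$ non-faulty agents. The server does not know which agents are faulty. It can approximate $x_{\cH}$ only if the non-faulty costs are \emph{redundant}, meaning that no small group of them has much influence on the minimum point.

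For a server with unlimited computing power, the required redundancy is known~\cite{GV20,LGV21}. This paper concerns the redundancy required by an efficient server.

\subsection{Background: Approximate Fault-Tolerance}

Following Liu, Gupta and Vaidya~\cite{LGV21}, an algorithm is \emph{$(f,\epsilon)$-resilient} if its output is within distance $\epsilon$ of $\arg\min\sum_{i\in\cH}Q_i$ for every set $\cH$ of $n-f$ non-faulty agents. The costs are \emph{$(2f,\epsilon)$-redundant} if deleting $f$ agents from such a set moves its minimum points by at most $\epsilon$.

Under this condition, \cite[Theorem 2]{LGV21} obtains $(f,2\epsilon)$-resilience by examining every set of $n-f$ agents. The same paper analyzes gradient descent with an efficient filter, comparative gradient elimination (CGE). For smooth costs with strongly convex aggregates and condition number $\kappa$, its limiting error is at most
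\begin{equation}\label{eq:cge}
 \frac{4\kappa}{\alpha}\,f\,\epsilon,
 \qquad\text{provided that}\qquad
 \alpha=1-\frac fn(1+2\kappa)>0 .
\end{equation}
Even when $\kappa=1$ and $f/n$ is tiny, the two guarantees differ by a factor of order $f$.

\subsection{$(f+k,\epsilon)$-Redundancy: A Graded Condition}

To describe what an efficient algorithm needs, we let the number of deleted agents vary.

\begin{definition}[\textbf{$(f+k,\epsilon)$-redundancy}]\label{def:red}
Let $k$ be an integer with $f\le k<n-f$. The costs are $(f+k,\epsilon)$-redundant if, for every set $\cH$ of $n-f$ non-faulty agents and every $T\subset\cH$ with $|T|=k$, the sets
\[
 \arg\min\sum_{i\in\cH}Q_i\qquad\text{and}\qquad\arg\min\sum_{i\in\cH\setminus T}Q_i
\]
are non-empty and have Euclidean Hausdorff distance at most $\epsilon$.
\end{definition}

The case $k=f$ is $(2f,\epsilon)$-redundancy. Larger values of $k$ appear in~\cite{LGV23}, where the surplus $k-f$ compensates for slow agents. Here every non-faulty agent responds, and the surplus compensates for limited computation.

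\subsection{Applications}

\textbf{Distributed learning and mean estimation:}
In learning, $Q_i$ is the loss on the data of agent $i$, and Definition~\ref{def:red} bounds the influence of any $k$ agents on the trained model. The simplest case is $Q_i(x)=\frac12\norm{x-y_i}^2$. Then $\kappa=1$, the target is the mean of the non-faulty points, and $\alpha>0$ means $f<n/3$. Our lower bound already holds in this case.

\medskip\noindent
\textbf{Sparse principal component analysis (PCA):}
A filter has to find small groups of gradients with a large sum. This is closely related to maximizing $h^\top Mh$ over sparse unit vectors $h$, where $M$ is a Gram matrix. Our tools improve the worst-case approximation ratio for that problem.

\subsection{System architecture}

The system is synchronous and has a trusted server. A missing message is read as the zero vector. Running times of our algorithms count arithmetic operations, comparisons and square roots on real numbers. The reduction in our lower bound uses only small integers and rationals, so it applies in any standard model in which planted clique is assumed to be hard.

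\subsection{Summary of Our Contributions}

In the \textbf{first part}, Section~\ref{sec:cond}, we give conditions for resilience in polynomial time. The upper bounds assume smoothness, strong convexity and $\alpha>0$, as~\eqref{eq:cge} does. The lower bounds assume the planted clique conjecture. Below, $\delta>0$ is any constant.

\begin{itemize}
\item \textbf{The redundancy needed for error $O(\epsilon)$.}
If $k\ge f^{4/3}$, the limiting error is $O(\kappa\epsilon/\alpha)$, with no further dependence on $n$, $f$ or $d$. If $k=\lceil f^a\rceil$ with $1\le a<4/3$, the error grows by a factor $O(f^{1-3a/4})$. This exponent is optimal when $n=\lceil f^{a'}\rceil$ for a constant $a'>1+a$. Thus exhaustive search needs $k=f$, whereas an efficient algorithm needs $k=f^{4/3\pm o(1)}$ in general.

\item \textbf{The error under $(2f,\epsilon)$-redundancy.}
The factor $f$ in~\eqref{eq:cge} can be replaced by $O(\min\{f^{1/4},n^{1/7+\delta}\})$. It cannot be replaced by $f^{1/4-\delta}$ or by $n^{1/8-\delta}$. We do not close the gap between $1/8$ and $1/7$.
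\end{itemize}

In the \textbf{second part}, Sections~\ref{sec:dgd} and~\ref{sec:spca}, we construct the gradient-filter. It is deterministic, keeps no history, and does not need to know $\epsilon$.

\begin{itemize}
\item The filter rests on two new ways of bounding all small subset sums of a family of vectors. A test on the neighborhood of each vector gives the exponent $4/3$ (Lemma~\ref{lem:local}). Repeated contraction of the fourth-moment tensor with input vectors gives the exponent $1/7$ (Lemma~\ref{lem:chain}).

\item The second argument yields an $O(n^{2/7+\delta})$-approximation for sparse PCA, for every positive semidefinite input and every sparsity (Theorem~\ref{thm:spca}). To our knowledge, this is the first polynomial improvement on the ratio $n^{1/3}$ of~\cite{CPR16}, where such an improvement was left open.
\end{itemize}

\section{Other Related Work}

\subsection{Gradient-Filters}

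Recent work on robust aggregation measures heterogeneity by the variance of the non-faulty gradients, and obtains errors that are optimal over the corresponding classes of instances~\cite{AFG23,AGG23,KHJ22}. Redundancy bounds subset sums of gradients instead. In high dimension these can be much smaller than the variance would suggest. In the redundancy model, the bound of~\cite{LGV23} for CGE is $O(\kappa k\epsilon/\alpha)$, with a suitably modified $\alpha$. It does not improve as $k$ grows.

\subsection{Robust Statistics with Arbitrary Outliers}

For mean estimation, redundancy is the \emph{resilience} property of Steinhardt, Charikar and Valiant~\cite{SCV18}. Their efficient estimator uses second moments, and this approach accounts for the term $\Psi_2$ in~\eqref{eq:psi} below. Searching for weights with an approximate separation oracle is an idea of Diakonikolas et al.~\cite{DKK16}, which our filter adopts.

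Hopkins and Li~\cite{HL19} proved hardness of resilient mean estimation, in terms of the fraction of outliers, under a strengthened small-set expansion hypothesis. Planted clique and its variants have been used for lower bounds on sparse PCA~\cite{BR13}, robust sparse estimation~\cite{BB20} and norm approximation~\cite{THZ26}. See~\cite{DKWB21} for the related task of certifying restricted isometry. Our lower bound follows this line of reductions and tracks $f$ and $k$ separately.

\subsection{Worst-Case Approximation of Sparse PCA}

For sparsity $k$, Chan, Papailiopoulos and Rubinstein~\cite{CPR16} obtain the ratio $\min\{\sqrt k,n/k\}\le n^{1/3}$ by truncating either a column or the leading eigenvector. Our tests T1 and T3 are their two procedures. For $k=f$, these procedures correspond to the error factor $\min\{f^{1/4},\sqrt{n/f}\}\le n^{1/6}$, up to logarithms.

Our test T4 guesses a constant number of members of the unknown set and attaches them along a path. This is inspired by the caterpillar algorithm for densest subgraph of Bhaskara et al.~\cite{BCC10}. Contractions of moment tensors are also standard for planted random instances, e.g.,~\cite{HSSS16}. Our analysis needs neither non-negative entries nor a random input. Hopkins and Tiegel~\cite{HT26} recently obtained polynomial improvements for the related $2\to q$ norm.

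\section{Necessary and Sufficient Conditions for Resilience in Polynomial Time}\label{sec:cond}

We use the assumptions of~\cite[Section 4]{LGV21}, with smoothness and strong convexity required on all of $\R^d$.

\begin{assumption}[Lipschitz smoothness]\label{as:smooth}
The gradient of every non-faulty cost is $\mu$-Lipschitz.
\end{assumption}

\begin{assumption}[Strong convexity]\label{as:convex}
For every set $\cH$ of $n-f$ non-faulty agents, the average cost $Q_{\cH}=\frac1{n-f}\sum_{i\in\cH}Q_i$ is $\gamma$-strongly convex. Its minimum point $x_{\cH}$ lies in a given closed convex set $\W$, which may be $\R^d$.
\end{assumption}

Individual costs need not be convex. We write $\kappa=\mu/\gamma\ge1$ and define $\alpha$ by~\eqref{eq:cge}.

\subsection{Necessary Condition}

\begin{conjecture}[Planted clique; see~\cite{Jer92,AKS98}]\label{conj:pc}
Fix $0<\zeta<1/2$. No randomized polynomial-time test distinguishes, with error probability $o(1)$, between the random graph $G(N,1/2)$ and the same graph with a clique added on $\lceil N^{1/2-\zeta}\rceil$ uniformly random vertices.
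\end{conjecture}

\begin{theorem}\label{thm:nec}
Suppose that Conjecture~\ref{conj:pc} holds. Fix $1\le a<4/3$, $a'>1+a$ and $0<\delta\le1-3a/4$. For large $f$, put
\[
 k=\lceil f^a\rceil,\qquad n=\lceil f^{a'}\rceil,\qquad D=f^{1-3a/4-\delta}.
\]
No randomized polynomial-time algorithm is $(f,D\epsilon)$-resilient with probability $2/3$ on all $(f+k,\epsilon)$-redundant instances. This holds even if $Q_i(x)=\frac12\norm{x-y_i}^2$ with $y_i\in\{-1,0,1\}^d$, $d\le n$, and the algorithm is given $\epsilon$ and all the reported points.
\end{theorem}

The proof uses the following consequence of a known restricted isometry theorem. It is derived in Appendix~\ref{app:rip}.

\begin{lemma}\label{lem:rip}
Let $Y\in\{-1,1\}^{n'\times d'}$ have independent, identically distributed columns whose second-moment matrix is the identity. There is an absolute constant $C$ such that, with probability $1-o(1)$ as $n'\to\infty$, every set $T$ of rows satisfies
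\[
 \Big\lVert\sum_{i\in T}Y_i\Big\rVert\le C\,(|T|+d')\ln^2n' .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Suppose that such an algorithm exists. Choose $\zeta>0$ with
\[
 \zeta\le1/10,\qquad 6\zeta<\delta,\qquad (1-3\zeta)(a'-1)/a>1+2\zeta .
\]
Consider a planted clique instance with exponent $1/2-\zeta$. Let $N$ be one third of its number of vertices, rounded down. Let $p=\Theta(N^{-1/2-\zeta})$ be the fraction of vertices that the clique would occupy. Set
\[
 f=\lfloor N^{(1-3\zeta)/a}\rfloor,\qquad m=\lfloor\sqrt{f/2}\,/p\rfloor,\qquad \lambda=\lceil\ln^3N\rceil .
\]
For large $N$ we have $\sqrt N\le f\le k\le N$, $m\le N$ and $4N\le m^2\le n$.

\medskip\noindent
\textbf{The agents.}
Fix disjoint vertex sets $V_1,V_2,V_3$ of sizes $m,m,N$. Let $A_{uj}=1$ if $u$ and $j$ are adjacent, and $A_{uj}=-1$ otherwise. For each $(u,w)\in V_1\times V_2$, create an agent whose point has coordinates
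\[
 y_{uw}[j]=A_{uj}A_{wj},\qquad j\in V_3 .
\]
The remaining $n-m^2$ agents hold the zero vector.

Suppose that a clique is planted, and condition on its location. Let $K_s$ be its intersection with $V_s$. With probability $1-o(1)$, both $|K_1|$ and $|K_2|$ equal $(1+o(1))\sqrt{f/2}$, and $\omega:=|K_3|=\Theta(N^{1/2-\zeta})$. Declare the agents in $B=K_1\times K_2$ faulty. Then $f/3\le|B|\le f$.

\medskip\noindent
\textbf{Redundancy.}
Distinct products of independent uniform signs are orthonormal. Hence Lemma~\ref{lem:rip} applies to each of the following matrices:
\begin{enumerate}
\item all the rows $y_{uw}$, on the columns $V_3\setminus K_3$;
\item the rows $y_{uw}$ with $u\notin K_1$ and $w\notin K_2$, on the columns $K_3$;
\item the rows $A_u$ with $u\in(V_1\cup V_2)\setminus(K_1\cup K_2)$, on the columns $K_3$.
\end{enumerate}
On $K_3$, a pair containing exactly one clique vertex coincides with a row of the third matrix. Each row arises from at most $\sqrt f$ such pairs. Any set of these pairs therefore splits into at most $\sqrt f$ sets of distinct rows. Since $\sqrt f\,\omega\le N$, adding the bounds gives, with probability $1-o(1)$,
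\begin{equation}\label{eq:honest}
 \Big\lVert\sum_{i\in T}y_i\Big\rVert\le\lambda(|T|+N)
 \qquad\text{for every set $T$ of non-faulty agents.}
\end{equation}
The first matrix also shows that
\begin{equation}\label{eq:faulty}
 \Big\lVert\sum_{i\in B}y_i-|B|\,\mathbf 1_{K_3}\Big\rVert\le2\lambda N .
\end{equation}

Let $\cH$ be any set of $n-f$ non-faulty agents. By~\eqref{eq:honest}, its mean satisfies $\norm{x_{\cH}}\le2\lambda$. Deleting a set $T$ of at most $k$ agents moves this mean by
\[
 \frac{\norm{\,|T|\,x_{\cH}-\sum_{i\in T}y_i}}{n-f-|T|}\le\frac{4\lambda N}{n/2}.
\]
The instance is thus $(f+k,\epsilon)$-redundant with $\epsilon=8\lambda N/n$.

\medskip\noindent
\textbf{Recovering the clique.}
Run the algorithm with this $\epsilon$, call its output $\widehat x$, and form $v=\sum_{i=1}^ny_i-(n-f)\widehat x$. At most $f$ non-faulty agents lie outside $\cH$. If the algorithm succeeds, then~\eqref{eq:honest} and~\eqref{eq:faulty} give
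\[
 \norm{v-|B|\,\mathbf 1_{K_3}}\le2\lambda N+2\lambda N+nD\epsilon\le12D\lambda N .
\]
By the choice of parameters,
\[
 \frac{D\lambda N}{f\sqrt\omega}=O\big(\lambda f^{-\delta}N^{11\zeta/4}\big)=o(1).
\]
Let $J=\{j:v[j]\ge f/6\}$. Every coordinate in the symmetric difference of $J$ and $K_3$ has error at least $f/6$. So this symmetric difference has size $o(\omega)$.

With probability $1-o(1)$, every vertex of $V_1\setminus K_1$ has at most $0.6\,\omega$ neighbors in $K_3$. In that case $K_1$ equals the set $U$ of vertices in $V_1$ that are adjacent to at least three quarters of $J$.

Our test runs the algorithm $N$ times, enforcing its time bound, and accepts if some resulting set $U$ is a clique of size at least $N^{1/5}$. It accepts a planted graph with probability $1-o(1)$. An unplanted graph contains so large a clique with probability $o(1)$. This contradicts Conjecture~\ref{conj:pc}.
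\end{proof}

Taking $a=1$ excludes the factor $f^{1/4-\delta}$ under $(2f,\epsilon)$-redundancy. Taking also $a'$ close to $2$ excludes $n^{1/8-\delta}$. Taking $a'=3$ shows that no exponent $a<4/3$ suffices for error $O(\epsilon)$.

\subsection{Sufficient Condition}

Fix an integer $L\ge1$, which controls the running time, and let $\ell=1+\ln k$. Define $\Psi=1+\min\{\Psi_1,\Psi_2,\Psi_3\}$, where
\begin{equation}\label{eq:psi}
 \Psi_1=\frac f{k^{3/4}},\qquad
 \Psi_2=\frac{\sqrt{\ell nf}}k,\qquad
 \Psi_3=k^{\frac1{6L}}\Big(\frac fk\Big)^{2/3}
 \Big[\ell\Big(nk+\frac{n^2}{\sqrt k}\Big)\Big]^{1/12}.
\end{equation}

\begin{theorem}\label{thm:suff}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:convex} hold, that $\alpha>0$, and that the costs are $(f+k,\epsilon)$-redundant. For every set $\cH$ of $n-f$ non-faulty agents, the iterates of the deterministic algorithm in Section~\ref{sec:steps} satisfy
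\[
 \norm{x^t-x_{\cH}}\le\Big(1-\frac\alpha{2\kappa}\Big)^t\norm{x^0-x_{\cH}}
 +\frac{220\,\kappa}\alpha\,\Psi\,\epsilon .
\]
An iteration uses one gradient from each agent, one projection onto $\W$, and $n^{O(L)}\,\mathrm{poly}(d,\kappa/\alpha)$ further operations. The algorithm does not use $\epsilon$.
\end{theorem}

Theorem~\ref{thm:suff} is proved in Section~\ref{sec:dgd}. The two cases announced in the introduction follow from it.

\begin{corollary}\label{cor:main}
Under the hypotheses of Theorem~\ref{thm:suff}, the following hold.
\begin{enumerate}
\item If $k\ge f^{4/3}$, the limiting error is at most $440\kappa\epsilon/\alpha$, already for $L=1$.
\item If $k=f$ and $L=\lceil1/\delta\rceil$ for a constant $\delta>0$, the limiting error is
$O(\kappa\epsilon/\alpha)\cdot\min\{f^{1/4},n^{1/7+\delta}\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $\Psi_1\le1$. In the second case $\Psi_1=f^{1/4}$, which is at most $n^{1/7}$ when $f\le n^{4/7}$. When $f\ge n^{5/7}$, we have $\Psi_2\le\sqrt\ell\,n^{1/7}$. Between these values, both $nf$ and $n^2/\sqrt f$ are at most $n^{12/7}$. Hence $\Psi_3\le(2\ell)^{1/12}n^{1/7+1/(6L)}$.
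\end{proof}

\section{Distributed Gradient-Descent (DGD) Method}\label{sec:dgd}

For a family of vectors $z=(z_i)$, write
\[
 \sigma_m(z)=\max_{|T|\le m}\Big\lVert\sum_{i\in T}z_i\Big\rVert .
\]
Redundancy enters the analysis only through the next lemma. It is a variant of~\cite[Lemma 4]{LGV21} and is proved in Appendix~\ref{app:red}.

\begin{lemma}\label{lem:red}
Under Assumptions~\ref{as:smooth} and~\ref{as:convex} and $(f+k,\epsilon)$-redundancy, every set $\cH$ of $n-f$ non-faulty agents satisfies
\[
 \sigma_k\big((\nabla Q_i(x_{\cH}))_{i\in\cH}\big)\le(n-f)\mu\epsilon .
\]
\end{lemma}

At a point $x\ne x_{\cH}$, each non-faulty gradient is perturbed by at most $\mu\norm{x-x_{\cH}}$. The filter below multiplies only the subset-sum bound by $\Psi$, and not these perturbations. For this reason it tolerates the same fraction of faults as~\eqref{eq:cge}.

\begin{theorem}\label{thm:filter}
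Let $f\le k<n-f$ and $0<\xi\le1$. There is a deterministic map $\gf$, computable in $n^{O(L)}\,\mathrm{poly}(d,1/\xi)$ operations, with the following property. Suppose that $|\cH|=n-f$, and that some vectors $(\bar g_i)_{i\in\cH}$ satisfy $\sigma_k(\bar g)\le\rho$ and $\norm{g_i-\bar g_i}\le\beta$ for all $i\in\cH$. Then
\[
 \Big\lVert\gf(g_1,\ldots,g_n)-\sum_{i\in\cH}g_i\Big\rVert
 \le110\,\Psi\rho+(2f+\xi)\beta .
\]
The map does not depend on $\rho$ or $\beta$.
\end{theorem}

We first deduce Theorem~\ref{thm:suff}, and then construct the filter.

\subsection{Steps in $t$-th iteration}\label{sec:steps}

The server starts from any $x^0\in\W$ and uses $\xi=\alpha/(2\kappa)$.

\begin{description}
\item[S1:] The server sends $x^t$ to the agents and receives $g_1^t,\ldots,g_n^t$. If agent $i$ is non-faulty, then $g_i^t=\nabla Q_i(x^t)$.
\item[S2:] With $[\cdot]_{\W}$ denoting projection onto $\W$, the server sets
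\[
 x^{t+1}=\Big[x^t-\frac1{(n-f)\mu}\,\gf(g_1^t,\ldots,g_n^t)\Big]_{\W}.
\]
\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Let $r_t=\norm{x^t-x_{\cH}}$. By Lemma~\ref{lem:red}, Theorem~\ref{thm:filter} applies with $\bar g_i=\nabla Q_i(x_{\cH})$, $\rho=(n-f)\mu\epsilon$ and $\beta=\mu r_t$. The exact gradient step $x\mapsto x-\nabla Q_{\cH}(x)/\mu$ fixes $x_{\cH}$ and is $(1-1/\kappa)$-Lipschitz. Projection does not increase the distance to $x_{\cH}$. Therefore
\[
 r_{t+1}\le\Big(1-\frac1\kappa+\frac{2f+\xi}{n-f}\Big)r_t+110\Psi\epsilon .
\]
Since
\[
 \frac1\kappa-\frac{2f}{n-f}=\frac{\alpha n}{\kappa(n-f)}\ge\frac\alpha\kappa,
\]
the coefficient of $r_t$ is at most $1-\alpha/(2\kappa)$. Summing the geometric series proves the theorem.
\end{proof}

\subsection{Tests for Large Subset Sums}\label{sec:tests}

The main task of the filter is to bound $\sigma_f$ without enumerating subsets. A \emph{test} is a positive semidefinite $d\times d$ matrix $X$ with trace one. We write $\norm z_X=\sqrt{z^\top Xz}$. For a unit vector $v$, the test $vv^\top$ measures $|\ip zv|$.

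Consider vectors $(z_j)_{j\in V}$ with $|V|\le n$. Let $M$ be their Gram matrix, and let $M^{(3)}$ be the matrix with entries $M_{ij}^3$. For matrices, $\norm\cdot$ is the operator norm and $\norm\cdot_F$ is the Frobenius norm. We compute four families of tests.

\begin{description}
\item[T1:] For each $z_p\ne0$, the test $z_pz_p^\top/\norm{z_p}^2$.

\item[T2:] For each $z_p\ne0$, order $V$ as $\pi_p(1),\pi_p(2),\ldots$ by decreasing $|M_{pj}|$. Take a test that attains at least half of the maximum of
\[
 F_p(X)=\sum_{r=1}^{\min\{k,|V|\}}\frac1{\sqrt r}\,
 \min\Big\{\norm{z_{\pi_p(r)}}_X^2,\ \frac1{\sqrt k}\Big\}.
\]

\item[T3:] A test that attains at least half of the maximum of $\sum_{j\in V}\norm{z_j}_X^2$. This maximum equals $\norm M$.

\item[T4:] Define the symmetric trilinear map
\[
 \tau(x,y,u)=\sum_{j\in V}\ip{z_j}x\ip{z_j}y\ip{z_j}u\,z_j .
\]
Let $U_0=\{z_p:p\in V\}$ and $U_{s+1}=\{\tau(z_p,z_q,u):p,q\in V,\ u\in U_s\}$. Let $R_{u,x}$ be the symmetric matrix of the linear map $y\mapsto\tau(x,y,u)$. Let $C_u$ be the positive semidefinite matrix of the quadratic form $x\mapsto\norm{R_{u,x}}_F^2$. For all $u\in U_0\cup\cdots\cup U_{L-1}$ and $p\in V$, take $C_u$ and $R_{u,z_p}^2$, each divided by its trace. Zero matrices are omitted.
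\end{description}

The objectives in T2 and T3 are non-negative and concave on the convex set of tests. The ellipsoid method maximizes such a function to within half of its range in polynomially many steps~\cite{NY83}. Thus all the tests can be computed in $n^{O(L)}\,\mathrm{poly}(d)$ operations.

\begin{definition}[\textbf{Light test}]
A test $X$ is \emph{light} if, for every $r\le\min\{k,|V|\}$, the $r$-th largest of the numbers $\norm{z_j}_X^2$, $j\in V$, is at most $1/r$.
\end{definition}

For a light test, the values after the $k$-th are at most $1/k$. Moreover,
\begin{equation}\label{eq:lightsum}
 \sum_{j\in B}\norm{z_j}_X\le2\sqrt{|B|}\qquad\text{whenever }|B|\le k .
\end{equation}
If the tests T1 are light, then $\norm{z_p}\le1$ for all $p$, and hence
\begin{equation}\label{eq:row}
 |M_{p,\pi_p(r)}|\le\min\{r,k\}^{-1/2}.
\end{equation}

Our first bound comes from the following observation. If a set has a large sum, then many of its members are near neighbors of a single member. The test T2 finds a direction shared by these neighbors.

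\begin{lemma}\label{lem:local}
If the tests \emph{T1} and \emph{T2} are light, then $\sigma_f(z)\le8\sqrt k+2fk^{-1/4}$.
\end{lemma}

\begin{proof}
Put $s=k^{-1/4}$. For a light test $X$, the rearrangement inequality gives
\[
 F_p(X)\le\sum_{r\ge1}r^{-1/2}\min\{1/r,s^2\}
 \le\int_0^\infty r^{-1/2}\min\{1/r,s^2\}\,dr=4s .
\]
By the choice of the tests T2, it follows that $F_p(X)\le8s$ for \emph{every} test $X$.

Choose $B\subseteq V$ with $|B|\le f$ to maximize $\norm{\sum_{j\in B}z_j}-s|B|$, and let $y=\sum_{j\in B}z_j$. Then $\sigma_f(z)\le\norm y+sf$. We may assume that $B$ is non-empty. Comparison with the empty set then shows that $y\ne0$. Let $v=y/\norm y$. For each $j\in B$, comparison with $B\setminus\{j\}$ gives
\[
 \norm y-\ip{z_j}v\le\norm{y-z_j}\le\norm y-s .
\]
So $\ip{z_j}v\ge s$ for all $j\in B$. Fix $p\in B$. By~\eqref{eq:row},
\[
 s\norm y\le\ip{z_p}y
 \le\sum_{r\le k:\ \pi_p(r)\in B}\frac1{\sqrt r}+\frac f{\sqrt k}
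 \le\frac{F_p(vv^\top)}{s^2}+\frac f{\sqrt k}
 \le\frac8s+\frac f{\sqrt k}.
\]
Thus $\norm y\le8\sqrt k+fk^{-1/4}$, and the lemma follows.
\end{proof}

For the second bound, let $y$ be an unknown combination of the input vectors. The power method for the matrix $\sum_j\ip{z_j}y^2z_jz_j^\top$ cannot be run without knowing $y$. However, its iterates expand into the vectors enumerated in T4. The tests T4 limit how fast the terms of this expansion grow, and so they bound the growth of the iterates themselves.

\begin{lemma}\label{lem:chain}
Let $h\in\R^V$, and suppose that $y=\sum_jh_jz_j$ is non-zero. If $\sum_j|h_j|\norm{z_j}_X\le c$ for every test $X$ in \emph{T4}, then
\[
 \frac{\sum_{j\in V}\ip{z_j}y^4}{\norm y^2}
 \le c^2\sqrt{\norm M\,\norm{M^{(3)}}}\,
 \bigg(\frac{\sum_j|h_j|\norm{z_j}}{\norm y}\bigg)^{1/L}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma=\sqrt{\norm M\norm{M^{(3)}}}$. Fix $u\in U_0\cup\cdots\cup U_{L-1}$ and put $b_j=\ip{z_j}u$. Then $R_{u,x}=\sum_jb_j\ip{z_j}xz_jz_j^\top$, so
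\[
 \norm{R_{u,x}}_F^2=\sum_{i,j}b_ib_j\ip{z_i}x\ip{z_j}xM_{ij}^2 .
\]
Summing over $x$ in an orthonormal basis yields
\begin{equation}\label{eq:trace}
 \tr C_u=b^\top M^{(3)}b\le\norm{M^{(3)}}\norm b^2\le\Gamma^2\norm u^2 .
\end{equation}
The hypothesis for the tests obtained from $R_{u,z_p}^2$ and from $C_u$ says that
\[
 \sum_q|h_q|\norm{R_{u,z_p}z_q}\le c\norm{R_{u,z_p}}_F,
 \qquad
 \sum_p|h_p|\norm{R_{u,z_p}}_F\le c\sqrt{\tr C_u}.
\]
These inequalities also hold when the matrix concerned is zero. Together with~\eqref{eq:trace}, they give
\begin{equation}\label{eq:growth}
 \sum_{p,q}|h_p|\,|h_q|\,\norm{\tau(z_p,z_q,u)}\le c^2\Gamma\norm u .
\end{equation}

Now let $A=\sum_j\ip{z_j}y^2z_jz_j^\top$. For every vector $u$,
\[
 Au=\tau(y,y,u)=\sum_{p,q}h_ph_q\,\tau(z_p,z_q,u).
\]
We claim that $\norm{A^su}\le(c^2\Gamma)^s\norm u$ for $0\le s\le L$ and $u\in U_{L-s}$. This is trivial for $s=0$. For $s\ge1$, the vectors $\tau(z_p,z_q,u)$ belong to $U_{L-s+1}$. By induction and~\eqref{eq:growth},
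\[
 \norm{A^su}\le\sum_{p,q}|h_p|\,|h_q|\,\norm{A^{s-1}\tau(z_p,z_q,u)}
 \le(c^2\Gamma)^s\norm u .
\]
Applying the claim with $s=L$ to each $z_j$ gives
\[
 \norm{A^Ly}\le(c^2\Gamma)^L\sum_j|h_j|\norm{z_j}.
\]

On the other hand, $A$ is positive semidefinite. With $v=y/\norm y$, Jensen's inequality over its eigenvalues gives
\[
 \norm{A^Ly}\ge\norm y\,v^\top A^Lv\ge\norm y\,(v^\top Av)^L .
\]
Since $v^\top Av=\sum_j\ip{z_j}y^4/\norm y^2$, taking $L$-th roots proves the lemma.
\end{proof}

\begin{lemma}\label{lem:light}
Let $f\le k\le n$. If all the tests \emph{T1--T4} are light, then $\sigma_f(z)\le8\Psi\sqrt k$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:local} gives $\sigma_f(z)\le(8+2\Psi_1)\sqrt k$. Lightness of T3 gives
\[
 \norm M\le2(\ell+n/k)\le4\ell n/k .
\]
Hence $\sigma_f(z)\le\sqrt{f\norm M}\le2\Psi_2\sqrt k$.

The norm of a symmetric matrix is at most its largest absolute row sum. So~\eqref{eq:row} implies $\norm{M^{(3)}}\le3+nk^{-3/2}$. Let $B$ attain $\sigma_f(z)$, and put $m=|B|$ and $y=\sum_{j\in B}z_j$. We may assume $\norm y\ge1$. Since $\sum_{j\in B}\ip{z_j}y=\norm y^2$, convexity gives
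\[
 \sum_{j\in V}\ip{z_j}y^4\ge\norm y^8/m^3 .
\]
By~\eqref{eq:lightsum}, Lemma~\ref{lem:chain} applies to $h=\mathbf 1_B$ with $c=2\sqrt m$. Its last factor is at most $k^{1/L}$. Squaring the resulting inequality and using $m\le f$, we obtain
\[
 \norm y^{12}\le16f^8k^{2/L}\cdot\frac{4\ell n}k\cdot3\big(1+nk^{-3/2}\big)
 =192\,k^6\,\Psi_3^{12}.
\]
Thus $\norm y\le2\Psi_3\sqrt k$. The smallest of the three bounds is at most $8\Psi\sqrt k$.
\end{proof}

A test may fail to be light because of only a few vectors, even if $\sigma_k$ is small. Setting such vectors aside and repeating gives the following procedure. The proof is in Appendix~\ref{app:check}.

\begin{lemma}\label{lem:check}
There is a deterministic procedure $\chk(z,\theta)$, for vectors $z_1,\ldots,z_n$ and $\theta>0$, that uses $n^{O(L)}\,\mathrm{poly}(d)$ operations and does one of the following:
\begin{enumerate}
\item it accepts, in which case $\sigma_f(z)\le9\Psi\theta$; or
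\item it returns a test $X$ and a set $T$ with $|T|\le k$ and $\sum_{j\in T}\norm{z_j}_X>\theta/2$.
\end{enumerate}
\end{lemma}

\subsection{The Gradient-Filter}\label{sec:filter}

The filter outputs $\sum_iw_ig_i$ for weights $w\in[0,1]^n$ with $\sum_iw_i=n-f$. It generates several candidates for $w$. Each comes with a \emph{score}, which is an upper bound on $\sigma_f((w_ig_i)_i)$.

\begin{description}
\item[Step 1:] Let $\nu$ be the $(n-f)$-th smallest of the norms $\norm{g_i}$. The first candidate is CGE: it gives weight one to the $n-f$ shortest gradients, and its score is $f\nu$. If $\nu=0$, go to Step 3.

\item[Step 2:] Let $\Delta=\xi\nu/(9\Psi+f)$. For each pair $(\theta,b)$ of positive integer multiples of $\Delta$ with $9\Psi\theta+fb\le f\nu$, run the following trial.

Let $I=\{i:\norm{g_i}\le\theta+b\}$. Abandon the trial if $|I|<n-f$. Otherwise start at any point of the convex set
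\[
 \mathcal C=\Big\{(w_i,e_i)_{i\in I}:\ 0\le w_i\le1,\ \sum_{i\in I}w_i=n-f,\ e_i\in\R^d,\ \norm{e_i}\le1\Big\}.
\]
Put $z_i=w_ig_i-be_i$ for $i\in I$, and $w_i=0$, $z_i=0$ for $i\notin I$. Call $\chk(z,\theta)$.

If it accepts, record $w$ with score $9\Psi\theta+fb$ and end the trial. If it returns $(X,T)$, take one projected subgradient step in $\mathcal C$ on the convex function
\[
 \phi(w,e)=\sum_{j\in T}\norm{z_j}_X,
\]
with step-size $\theta/(8k(\theta+b)^2)$, and call $\chk$ again. Abandon the trial if it needs more than $160nk(1+b/\theta)^2$ steps.

\item[Step 3:] Use a candidate with the smallest score.
\end{description}

Appendix~\ref{app:filter} shows that this filter satisfies Theorem~\ref{thm:filter}.

\section{Application to Sparse PCA}\label{sec:spca}

For an $n\times n$ positive semidefinite matrix $M$ and $1\le k\le n$, let
\[
 \mathrm{OPT}=\max\{h^\top Mh:\ \norm h=1,\ h\text{ has at most $k$ non-zero entries}\}.
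\]

\begin{theorem}\label{thm:spca}
For every integer $L\ge1$, a deterministic algorithm uses $n^{O(L)}$ operations to find a $k$-sparse unit vector of value at least $\mathrm{OPT}/D$, where
\[
 D=O\bigg(\min\Big\{\sqrt k,\ \frac nk,\
 k^{\frac1{6L}}\Big(nk+\frac{n^2}{\sqrt k}\Big)^{1/6}\Big\}\bigg)
 =O\big(n^{\frac27+\frac1{6L}}\big).
\]
\end{theorem}

\begin{proof}
Assume $M\ne0$, and write it as the Gram matrix of $z_1,\ldots,z_n\in\R^n$. Compute the tests T1, T3 and T4. The \emph{value} of a test $X$ is the sum of the $k$ largest numbers $\norm{z_j}_X^2$. Let $\Lambda$ be the greatest value, attained on a set $T$ of size $k$. The principal submatrix $M_T$ satisfies
\[
 \norm{M_T}=\Big\lVert\sum_{j\in T}z_jz_j^\top\Big\rVert\ge\Lambda .
\]
The algorithm outputs an approximate leading eigenvector of $M_T$, of value at least $\Lambda/2$. Scale $M$ so that $\Lambda=1$. It remains to bound $\mathrm{OPT}$, which is at least one.

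The tests T1 show that $\norm{z_p}\le1$, and that the $k$ largest squared entries of each row of $M$ sum to at most one. Any $k$ entries of a row therefore have absolute sum at most $\sqrt k$, so $\mathrm{OPT}\le\sqrt k$. The entries of a row outside its largest $k$ have magnitude at most $k^{-1/2}$, so
\[
 \norm{M^{(3)}}\le1+nk^{-3/2}.
\]
The test T3 shows that $\mathrm{OPT}\le\norm M\le2n/k$.

Let $h$ be optimal and let $y=\sum_jh_jz_j$, so that $\norm y^2=\mathrm{OPT}$. On its support, $h$ is a leading eigenvector of the corresponding principal submatrix. Thus $\ip{z_j}y=\mathrm{OPT}\cdot h_j$ on that support, and
\[
 \sum_j\ip{z_j}y^4\ge\mathrm{OPT}^4/k .
\]
By the Cauchy--Schwarz inequality, Lemma~\ref{lem:chain} applies with $c=1$, and $\sum_j|h_j|\norm{z_j}\le\sqrt k$. Squaring its conclusion gives
\[
 \mathrm{OPT}^6\le k^{2+1/L}\cdot\frac{2n}k\big(1+nk^{-3/2}\big)
 =2k^{1/L}\Big(nk+\frac{n^2}{\sqrt k}\Big).
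\]
This proves the first expression for $D$. For the second, use $\sqrt k$ when $k\le n^{4/7}$, use $n/k$ when $k\ge n^{5/7}$, and use the third bound in between.
\end{proof}

At $k=n^{2/3}$, where the bound of~\cite{CPR16} equals $n^{1/3}$, the new ratio is $O(n^{5/18+1/(6L)})$.

\section{Summary}

We have related redundancy to the accuracy that a polynomial-time server can guarantee. For smooth costs with strongly convex aggregates and $f/n<1/(1+2\kappa)$, stability under the deletion of $\lceil f^{4/3}\rceil$ agents suffices for error $O(\kappa\epsilon/\alpha)$. Under the planted clique conjecture, no smaller exponent suffices in general. Under $(2f,\epsilon)$-redundancy alone, the additional factor is $O(\min\{f^{1/4},n^{1/7+\delta}\})$. The same analysis lowers the approximation ratio for sparse PCA to $O(n^{2/7+\delta})$.

The best exponent of $n$ remains undetermined: assuming the conjecture, it lies between $1/8$ and $1/7$. We make no claim that the dependence on $\kappa/\alpha$ is optimal. The running time of the filter is a polynomial of high degree, and a practical filter with these guarantees remains to be found.

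\appendix

\section{Appendix: Proof of Lemma~\ref{lem:rip}}\label{app:rip}

We use the restricted isometry theorem for bounded orthonormal systems~\cite[Theorem 12.31]{FR13}, which builds on~\cite{RV08}. It implies the following statement. There is an absolute constant $C_0\ge1$ such that, if $Y$ is as in the lemma and $d'\ge C_0s\ln^4n'$, then with probability $1-o(1)$ as $n'\to\infty$,
\[
 \norm{Y^\top h}^2\le2d'\norm h^2
 \qquad\text{for every $h$ with at most $s$ non-zero entries.}
\]

Take $s=\lfloor d'/(C_0\ln^4n')\rfloor$. If $s=0$, every row has norm $\sqrt{d'}\le\sqrt{C_0}\ln^2n'$, and the triangle inequality proves the lemma. Otherwise split $T$ into at most $|T|/s+1$ sets of size at most $s$. Then
\[
 \Big\lVert\sum_{i\in T}Y_i\Big\rVert
 \le\Big(\frac{|T|}s+1\Big)\sqrt{2sd'}
 \le2\sqrt{C_0}\,|T|\ln^2n'+\sqrt2\,d',
\]
because $d'/(2C_0\ln^4n')\le s\le d'$. \qed

\section{Appendix: Proof of Lemma~\ref{lem:red}}\label{app:red}

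Let $m=n-f$ and $\bar g_i=\nabla Q_i(x_{\cH})$, so that $\sum_{i\in\cH}\bar g_i=0$. Consider $T'\subset\cH$ with $|T'|=k$. By redundancy, the gradient of $\sum_{i\in\cH\setminus T'}Q_i$ vanishes at a point within distance $\epsilon$ of $x_{\cH}$. Smoothness gives
\[
 \Big\lVert\sum_{i\in T'}\bar g_i\Big\rVert
 =\Big\lVert\sum_{i\in\cH\setminus T'}\bar g_i\Big\rVert\le(m-k)\mu\epsilon .
\]
Now let $T\subset\cH$ have size $j\le k$. The average of $\sum_{i\in T'}\bar g_i$ over all such sets $T'$ containing $T$ is
\[
 \sum_{i\in T}\bar g_i+\frac{k-j}{m-j}\sum_{i\in\cH\setminus T}\bar g_i
 =\frac{m-k}{m-j}\sum_{i\in T}\bar g_i .
\]
Since $k<m$, it follows that $\norm{\sum_{i\in T}\bar g_i}\le(m-j)\mu\epsilon\le m\mu\epsilon$. \qed

\section{Appendix: Proof of Lemma~\ref{lem:check}}\label{app:check}

Scale the vectors so that $\theta=\sqrt k$. Start with $P=\emptyset$. While $|P|<k$, compute the tests for the vectors indexed by $V=\{1,\ldots,n\}\setminus P$, and stop if all are light.

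If the $s$-th pass finds a test $X_s$ that is not light, then there is a set $T_s\subseteq V$ with $1\le|T_s|\le k$ such that
\[
 \norm{z_j}_{X_s}^2>1/|T_s|\qquad\text{for all }j\in T_s .
\]
Add $T_s$ to $P$ and continue. There are at most $k$ passes.

\medskip\noindent
\textbf{Case 1: the loop ends with $|P|\ge k$.}
Then $|P|<2k$. The matrix $X=\sum_s|T_s|X_s/|P|$ is a test, and $\norm{z_j}_X^2>1/(2k)$ for every $j\in P$. Return $X$ and any set $T\subseteq P$ of size $k$. They satisfy $\sum_{j\in T}\norm{z_j}_X>\sqrt{k/2}>\theta/2$.

\medskip\noindent
\textbf{Case 2: all tests are light and $|P|<k$.}
Find a test $X$ that attains at least half of the maximum of $\sum_{j\in P}\norm{z_j}_X$. This function is non-negative and concave in $X$, so the method used for T2 applies. If the value exceeds $\theta/2$, return $(X,P)$. Otherwise accept.

In the latter case $\sum_{j\in P}|\ip{z_j}v|\le\theta$ for every unit vector $v$. So the sum over any subset of $P$ has norm at most $\theta$. By Lemma~\ref{lem:light}, the sum of at most $f$ vectors indexed by $V$ has norm at most $8\Psi\theta$. Hence $\sigma_f(z)\le9\Psi\theta$. \qed

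\section{Appendix: Proof of Theorem~\ref{thm:filter}}\label{app:filter}

\textbf{Tests are dominated by subset sums.}
We first record the standard Gaussian rounding bound. For any vectors $z$, any test $X$ and any set $T$ with $|T|\le k$,
\begin{equation}\label{eq:round}
 \sum_{j\in T}\norm{z_j}_X\le\sqrt{2\pi}\,\sigma_k(z)\le3\sigma_k(z).
\end{equation}
To see this, let $G$ be a centered Gaussian vector with covariance $X$. Then
\[
 \sum_{j\in T}\max\{\ip{z_j}G,0\}\le\sigma_k(z)\norm G .
\]
The $j$-th term has expectation $\norm{z_j}_X/\sqrt{2\pi}$, and $\mathbb E\norm G\le\sqrt{\tr X}=1$.

\medskip\noindent
\textbf{Scores are valid.}
For the CGE candidate, $\sigma_f((w_ig_i)_i)\le f\nu$. For a candidate from Step 2, $\norm{w_ig_i-z_i}\le b$ for all $i$. Lemma~\ref{lem:check} then gives $\sigma_f((w_ig_i)_i)\le9\Psi\theta+fb$.

\medskip\noindent
\textbf{Some score is small.}
We show that the smallest score is at most
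\begin{equation}\label{eq:score}
 108\Psi\rho+f\beta+\xi(\rho+\beta).
\end{equation}
This is clear if $\nu=0$, so assume $\nu>0$. Every $i\in\cH$ has $\norm{g_i}\le\rho+\beta$, and hence $\nu\le\rho+\beta$. Let $\theta$ and $b$ be the least positive multiples of $\Delta$ with $\theta\ge12\rho$ and $b\ge\beta$. Then
\[
 9\Psi\theta+fb\le108\Psi\rho+f\beta+(9\Psi+f)\Delta,
\]
which is at most~\eqref{eq:score}. If $9\Psi\theta+fb>f\nu$, the CGE candidate already has a small enough score. Otherwise the trial for $(\theta,b)$ is run, and it suffices to show that it records a candidate.

In this trial $\cH\subseteq I$. Define $(w^*,e^*)\in\mathcal C$ by $w_i^*=1$ and $e_i^*=(g_i-\bar g_i)/b$ for $i\in\cH$, with all other entries zero. The corresponding vectors $z_i^*$ equal $\bar g_i$ on $\cH$ and vanish elsewhere. Whenever $\chk$ returns $(X,T)$, inequality~\eqref{eq:round} gives
\[
 \phi(w^*,e^*)\le3\rho\le\theta/4,\qquad\text{whereas}\qquad\phi(w,e)>\theta/2
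\]
at the current point.

The function $\phi$ is Lipschitz with constant $K=\sqrt{2k}\,(\theta+b)$, and the step-size is $\eta=\theta/(4K^2)$. By convexity, each projected step decreases the squared distance to $(w^*,e^*)$ by at least
\[
 2\eta\cdot\frac\theta4-\eta^2K^2=\frac{\theta^2}{16K^2}.
\]
The squared diameter of $\mathcal C$ is at most $5n$. Therefore $\chk$ accepts after at most $80nK^2/\theta^2=160nk(1+b/\theta)^2$ steps, as required.

\medskip\noindent
\textbf{The error.}
For the selected weights,
\[
 \sum_{i=1}^nw_ig_i-\sum_{i\in\cH}g_i
 =\sum_{i\notin\cH}w_ig_i-\sum_{i\in\cH}(1-w_i)g_i .
\]
The first sum on the right has $f$ terms, so its norm is at most~\eqref{eq:score}. The coefficients $(1-w_i)_{i\in\cH}$ lie in $[0,1]$ and sum to at most $f$. They are therefore a convex combination of indicator vectors of sets of size at most $f\le k$. Thus the second sum has norm at most $\rho+f\beta$. Since $\Psi\ge1$ and $\xi\le1$, the total is at most $110\Psi\rho+(2f+\xi)\beta$.

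\medskip\noindent
\textbf{The running time.}
We have $\Psi\le1+f$. In every trial $\Delta\le\theta\le f\nu$ and $b\le\nu$, while $\nu/\Delta=O(f/\xi)$. So the number of trials and the number of steps per trial are polynomial in $n/\xi$. A step consists of one call to $\chk$ and one projection onto $\mathcal C$. That projection splits into projections onto Euclidean balls and onto a capped simplex, and the latter is computed by sorting. \qed

\end{document}
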